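# A Short Proof for the Spectral Embedding of Regularized Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a constant to every entry of the adjacency matrix is a common way to improve the spectral embedding of a graph. De Lara and Bonald proved that, for disjoint cliques of distinct sizes, the signs of the resulting embedding split off the cliques one at a time, largest first. We give a self-contained proof of this theorem in two short paragraphs. Rolle's theorem supplies the eigenvalues, and each eigenvector is checked in one line. The same proof handles equal block sizes and degree correction. By a separate argument, we also close a gap in the published proof of the bipartite version.

## 1 Introduction

Spectral embedding represents the nodes of a graph by the entries of a few Laplacian eigenvectors (Belkin & Niyogi, 2002; von Luxburg, 2007). Consider an undirected graph with adjacency matrix $A\in\mathbb R_+^{n\times n}$, degree matrix $D=\operatorname{diag}(A1_n)$ and Laplacian $L=D-A$, where $1_n$ is the vector of ones. Its embedding in dimension $k$ is a matrix $X\in\mathbb R^{n\times k}$ such that

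$$
LX=DX\Lambda,\qquad X^TDX=I, \tag{1}
$$

where the diagonal matrix $\Lambda$ lists the $k$ smallest eigenvalues of $D^{-1}L$ in increasing order.

On real graphs, the first dimensions are often spent on small, weakly attached sets of nodes. One remedy is to add a constant to all entries of $A$ (Amini et al., 2013). Joseph & Yu (2016) analyze this regularization by perturbation methods, and Zhang & Rohe (2018) by conductance. De Lara & Bonald (2020) describe its effect exactly on disjoint cliques: their main result, Theorem 1, says that $\operatorname{sign}(X)$ gives the $k-1$ largest cliques.

Their proof, the only published one we know, consists of a proposition and three lemmas. It reduces the problem to an aggregate graph, bounds the spectrum by positive semi-definiteness, and derives the form of an arbitrary eigenvector. It then locates the eigenvalues by two orthogonality arguments and the pigeonhole principle. Alternatively, one could aggregate, rescale to a diagonal matrix plus a rank-one matrix, and apply the theory of the secular equation (Golub, 1973; Bunch et al., 1978). That route leaves the interlacing of the eigenvalues and the eigenvector formula to the cited theory.

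In this paper, we write the eigenvectors down on the original graph, starting from the critical points of one polynomial. The proof needs only Rolle's theorem and a dimension count. The formulas themselves are not new. The thresholds $\mu_l$, the form of the eigenvectors and an equation equivalent to our $P'(\lambda)=0$ all appear in De Lara & Bonald (2020), where they are derived as necessary conditions. Building eigenvectors from the roots of a scalar equation is the idea behind the secular equation, and the link between critical points and eigenvalues is developed by Pereira (2003) and Cheung & Ng (2006). The simplification comes from two observations. In this model the scalar equation is the derivative of a polynomial with known roots, and only the easy implication, from a root to an eigenvector, is needed.

Section 2 introduces the model and Section 3 proves the theorem. Section 4 turns to bipartite graphs, Section 5 works out two examples, and Section 6 concludes.

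## 2 Laplacian of Block Models

The $n$ nodes are partitioned into $K$ blocks of sizes $n_1>\dots>n_K\ge1$. Each block is a clique with self-loops, so that $A=ZZ^T$, where $Z\in\{0,1\}^{n\times K}$ is the membership matrix. For $\alpha>0$, the regularized graph has adjacency, degree and Laplacian matrices

$$
A_\alpha=A+\alpha J,\qquad D_\alpha=D+\alpha nI,\qquad L_\alpha=L+\alpha(nI-J),
$$

where $J=1_n1_n^T$.

If a vector $z$ is constant on each block, then $Lz=0$, because both $A$ and $D$ multiply its value on block $l$ by $n_l$. If its entries sum to zero, then $Jz=0$. Hence

$$
L_\alpha z=\alpha n\,z\quad\text{for every block-constant vector } z \text{ with zero sum.} \tag{2}
$$

## 3 Regularization of Block Models

We now solve the generalized eigenvalue problem

$$
L_\alpha x=\lambda D_\alpha x. \tag{3}
$$

Define

$$
\mu_l=\frac{\alpha n}{n_l+\alpha n},\qquad P(t)=\prod_{l=1}^K(t-\mu_l)^{n_l}.
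$$

Thus $0<\mu_1<\dots<\mu_K<1$, and the nodes of block $l$ have regularized degree $\alpha n/\mu_l$.

Equation (1) leaves the sign of each column of $X$ free. We orient each column so that its sum is non-negative.

**Theorem 1** (De Lara & Bonald, 2020). *Let $\alpha>0$ and $2\le k\le K$, and let $X$ be the spectral embedding of the regularized graph in dimension $k$. For each $j\le k$, column $j$ of $X$ is negative on blocks $1,\dots,j-1$ and positive on blocks $j,\dots,K$. In particular, $\operatorname{sign}(X)$ gives the $k-1$ largest blocks: for $l<k$, block $l$ consists of the nodes whose first negative coordinate is in column $l+1$.*

*Proof.* Fix $j\in\{2,\dots,K\}$. By Rolle's theorem, $P'$ has a root $\lambda_j\in(\mu_{j-1},\mu_j)$. Let $z$ be the vector equal to $1/(\mu_l-\lambda_j)$ on block $l$. Its entries sum to $-P'(\lambda_j)/P(\lambda_j)=0$. The vector $x=1_n+\lambda_jz$ equals $\mu_l/(\mu_l-\lambda_j)$ on block $l$. It is therefore negative for $l<j$ and positive for $l\ge j$, and it satisfies $D_\alpha x=\alpha nz$. By $L_\alpha1_n=0$ and (2),

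$$
L_\alpha x=\lambda_jL_\alpha z=\lambda_j\,\alpha nz=\lambda_jD_\alpha x.
$$

Together with $\lambda_1=0$, for which we take $x=1_n$, this gives $K$ eigenvalues $\lambda_1<\dots<\lambda_K<1$. The solutions of (3) for $\lambda=1$ form the kernel of $A_\alpha$, which has dimension at least $n-K$ because $A_\alpha$ has only $K$ distinct rows. All $n$ eigenvalues are now accounted for, so $\lambda_j$ is simple and is the $j$-th smallest. Column $j$ of $X$ is thus a multiple of the corresponding $x$, and the multiple is positive since $1_n^Tx=n$. ∎

The proof also yields the eigenvalue bounds of the original paper:

$$
0=\lambda_1<\mu_1<\lambda_2<\dots<\lambda_K<\mu_K<\lambda_{K+1}=\dots=\lambda_n=1.
$$

It adapts directly to the three variants discussed there.

**Equal sizes.** Suppose that $n_1\ge\dots\ge n_K$ take $r$ distinct values. The construction gives $r-1$ eigenvectors, one for each gap between distinct thresholds. If $q$ blocks share the threshold $\mu$, the block-constant vectors with zero sum supported on these blocks form a space of dimension $q-1$. On this space, (2) reads $L_\alpha z=\mu D_\alpha z$. We obtain $1+(r-1)+(K-r)=K$ eigenvalues below $1$, so the list is again complete.

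Column $j$ therefore has the signs stated in Theorem 1 whenever $n_{j-1}>n_j$. When $n_{j-1}=n_j$, it is supported on the blocks of that size. The eigenvalue $\mu$ has multiplicity $q-1$, and the eigenvalues below $1$ that are not thresholds are simple. This corrects the multiplicities given in the original remark.

**Edges between blocks.** For $A=ZZ^T+\varepsilon J$ with $\varepsilon\ge0$, apply the theorem with parameter $\alpha+\varepsilon$.

**Degree correction.** Let $A_\alpha=\theta(ZZ^T+\alpha J)\theta$, where $\theta$ is diagonal with positive diagonal entries. Let $w_l$ be the sum of these entries over block $l$, and assume $w_1>\dots>w_K$. Put $w=\sum_l w_l$ and $\mu_l=\alpha w/(w_l+\alpha w)$.

Rolle's theorem, applied to $\prod_l|t-\mu_l|^{w_l}$, gives $\lambda_j$, $z$ and $x$ as before, now with $1_n^T\theta z=0$. Then $L_\alpha z=\alpha w\,\theta z=D_\alpha x$. Since $A_\alpha$ still has rank at most $K$, the same sign patterns follow, up to the orientation of the columns. The blocks thus appear in decreasing order of their total edge weight $w_l^2$. Contrary to the original remark, this weight is not divided by the number of nodes.

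## 4 Regularization of Bipartite Graphs

This section concerns a second theorem of De Lara & Bonald (2020) and plays no role in the proof above.

Consider two parts of $n$ and $m$ nodes, divided into blocks of sizes $n_1>\dots>n_K\ge1$ and $m_1>\dots>m_K\ge1$, with membership matrices $Z_1$ and $Z_2$. The regularization is applied to the biadjacency matrix:

$$
B_\alpha=Z_1Z_2^T+\alpha1_n1_m^T,\qquad A_\alpha=\begin{bmatrix}0&B_\alpha\\B_\alpha^T&0\end{bmatrix}.
$$

We consider (3) for the degree and Laplacian matrices of this graph. Set

$$
a_l=\frac{n_l}{n_l+\alpha n},\qquad b_l=\frac{m_l}{m_l+\alpha m},\qquad \nu_l=1-\sqrt{a_lb_l},
$$

so that $0<\nu_1<\dots<\nu_K<1$. The next two results are proved in the appendix.

**Lemma 1.** *Let $x$ be an eigenvector of (3) with eigenvalue $\lambda\in(0,1)$. After replacing $x$ by $-x$ if necessary, $(\nu_l-\lambda)x_i>0$ for every $l$ and every node $i$ in block $l$ of either part.*

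**Theorem 2** (stated in De Lara & Bonald, 2020). *Let $X$ be the spectral embedding of the regularized bipartite graph in dimension $k$, with $2\le k\le K$. Up to its orientation, column $j$ of $X$ is negative on blocks $1,\dots,j-1$ of both parts and positive elsewhere. Hence $\operatorname{sign}(X)$ gives the $k-1$ largest blocks of each part.*

Lemma 1 replaces Lemma 5 of the original paper, whose proof has two defects. The signs $s_1,s_2$ used there are defined by expressions that depend on the block, and they are not shown to be the same for all blocks. In addition, a square is lost during elimination, which produces the thresholds $1-a_lb_l$ instead of $\nu_l$.

## 5 Examples

### 5.1 Toy graph

Take the example of De Lara & Bonald (2020), with three cliques of sizes $5,3,2$ and $\alpha=1$. The thresholds are $52/78$, $60/78$ and $65/78$. With $s=78t$, the equation $P'(t)/P(t)=0$ becomes $s^2-120s+3588=0$, so

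$$
\lambda_2=\frac{60-2\sqrt3}{78},\qquad\lambda_3=\frac{60+2\sqrt3}{78}.
$$

The eigenvectors built in the proof are approximately $Z(-11.46,\,17.32,\,7.68)^T$ and $Z(-4.54,\,-17.32,\,42.32)^T$. After normalization, the first is approximately $Z(-0.08,\,0.11,\,0.05)^T$, the vector they obtain numerically.

### 5.2 Bipartite graph

Take blocks of sizes $2,1$ in each part and $\alpha=1$. The vector equal to $(-2,-2,5)^T$ on each part solves (3) with $\lambda_2=7/10$. This value lies between $\nu_1=3/5$ and $\nu_2=3/4$. The thresholds $1-a_lb_l$ would require $\lambda_2>21/25$, so the square root is necessary.

## 6 Conclusion and Perspectives

For regularized disjoint cliques, the eigenvalues in $(0,1)$ are critical points of a polynomial with one root per node, determined by the size of its clique. Rolle's theorem places them between consecutive roots, which is why the embedding separates the cliques in order of size.

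The bipartite proof relies on the blocks being ordered in the same way in both parts. We do not address the case where the two orders differ, nor stochastic block models, for which (2) no longer holds exactly.

## Appendix

### A Regularization of Bipartite Graphs

*Proof of Lemma 1.* Write $\sigma=1-\lambda\in(0,1)$ and $x=(x_1,x_2)$. Let $D_1,D_2$ be the regularized degree matrices of the two parts. Their entries on block $l$ are $m_l+\alpha m$ and $n_l+\alpha n$, respectively. Equation (3) reads

$$
B_\alpha x_2=\sigma D_1x_1,\qquad B_\alpha^Tx_1=\sigma D_2x_2. \tag{4}
$$

Since $\sigma\ne0$, both $x_1$ and $x_2$ are block-constant, and neither is the zero vector.

Let $u_l$ and $v_l$ be the sums of $D_1x_1$ and $D_2x_2$ over block $l$. They have the same signs as $x_1$ and $x_2$ on that block. Summing (4) over all nodes gives $\sum_lv_l=\sigma\sum_lu_l$ and $\sum_lu_l=\sigma\sum_lv_l$, so both sums vanish. Summing (4) over block $l$ gives

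$$
\sigma u_l=a_lv_l+\alpha n_lS_2,\qquad \sigma v_l=b_lu_l+\alpha m_lS_1, \tag{5}
$$

where $S_1=1_n^Tx_1$ and $S_2=1_m^Tx_2$.

We claim that $S_1S_2>0$. Otherwise we may orient $x$ so that $S_1\le0\le S_2$. Then (5) gives

$$
v_l\le\frac{\sigma}{a_l}\,u_l\qquad\text{and}\qquad v_l\le\frac{b_l}{\sigma}\,u_l.
$$

Let $c_l$ be the smaller of these two coefficients if $u_l>0$, and the larger otherwise. Whenever $u_l>0\ge u_h$, we have $c_l<c_h$, because

$$
c_l\le\frac\sigma{a_l}<\frac\sigma{a_h}\le c_h\quad\text{if } l<h,\qquad c_l\le\frac{b_l}\sigma<\frac{b_h}\sigma\le c_h\quad\text{if } l>h.
$$

Both kinds of indices occur, since $u$ is non-zero and has zero sum. Choose $c$ strictly between the two groups of coefficients. Then

$$
0=\sum_lv_l\le\sum_lc_lu_l=\sum_l(c_l-c)u_l<0,
$$

a contradiction. This proves the claim.

Now orient $x$ so that $S_1,S_2>0$. Elimination in (5) gives

$$
\begin{aligned}
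(\sigma^2-a_lb_l)\,u_l&=\alpha(a_lm_lS_1+\sigma n_lS_2)>0,\\
(\sigma^2-a_lb_l)\,v_l&=\alpha(\sigma m_lS_1+b_ln_lS_2)>0.
\end{aligned}
$$

The lemma follows because $\sigma^2-a_lb_l$ has the sign of $\nu_l-\lambda$. ∎

*Proof of Theorem 2.* The matrix $B_\alpha=Z_1(I+\alpha1_K1_K^T)Z_2^T$ has rank $K$. The symmetric matrix $D_\alpha^{-1/2}A_\alpha D_\alpha^{-1/2}$, whose eigenvalues are the numbers $1-\lambda$, therefore has rank $2K$. Its spectrum is symmetric about $0$, as one sees by negating an eigenvector on one part. So exactly $K$ eigenvalues of (3) are below $1$. Since the graph is connected, they satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_K<1$, and the first eigenvector is constant.

We conclude with the counting idea of De Lara & Bonald (2020, Lemma 3). Complete the columns of $X$ to a $D_\alpha$-orthonormal family of eigenvectors for $\lambda_1,\dots,\lambda_K$. Let $r_j$ be the number of thresholds $\nu_l$ below $\lambda_j$, so that $0=r_1\le\dots\le r_K$. The $j$-th eigenvector, suitably oriented, is negative on the first $r_j$ blocks of each part and positive elsewhere. This is clear for $j=1$ and follows from Lemma 1 for $j\ge2$.

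Two such vectors with the same signs cannot be $D_\alpha$-orthogonal, so the $r_j$ are distinct. Moreover $r_K<K$, since a vector with all entries negative is not $D_\alpha$-orthogonal to the constant eigenvector. Hence $r_j=j-1$ for all $j$. ∎
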